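\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amsfonts,amssymb,times,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{\LARGE \bf The Speed of Exact Bayesian Learning in Demand Competition Games with Private Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ firms that compete in inventory and see only their own sales. They do not know their rivals' costs, their rivals' orders or the demand distribution. How fast do fully Bayesian firms reach the Nash policy of the true game? We assume that demand densities are bounded above and below, that the substitution matrix is dominated by a fixed matrix of spectral radius at most one, and that the order sets are bounded intervals containing the Nash orders. The priors are arbitrary, except that their ratios across firms are bounded. We prove that in every equilibrium the error at stage $n$ is $O(n^{-1/2})$ in every $L^p$, uniformly over priors. This holds for myopic firms. When demand has bounded Fisher information, it also holds for forward-looking firms if the discount factor is below a threshold, and for any discount factor if substitution is weak enough. No strategies improve the rate in general, even when demand is known. The theorem is proved for diagonally dominant games in which private signals give unbiased estimates of marginal payoffs, and in that class the threshold is sharp.
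\end{abstract}

\section{INTRODUCTION}

Suppose that several firms stock substitutable goods, stage after stage. Each firm places an order, serves its local demand, and receives a share of the customers whom its rivals turn away. It then sees its own sales and nothing else. Good sales may mean that demand is high, that a rival's cost is high, or that a rival drew a wrong conclusion from its own sales. A Bayesian firm must weigh all of these explanations, while its rivals do the same.

Rakhshan \cite{R} asked whether firms can learn the Nash policy from such data. That paper treats two firms with known demand distributions, and leaves an unknown rival demand distribution for future work. Its firms respond to a maximum a posteriori (MAP) estimate, computed as if the rival's order never changed. We consider firms that use their exact posteriors, and so take into account that their rivals are learning too. There is then no public history to condition on, and each firm must forecast the forecasts of the others \cite{T}. A forward-looking firm may also distort its order to gather information or to mislead. Under the assumptions listed in the abstract, we show that none of this slows learning below the rate $n^{-1/2}$ of a sample mean. The prior may be nonparametric, the state need not be identifiable, and no exploration is imposed. We neither use nor settle the claim of \cite{R} about the MAP rule.

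The one-stage game is analyzed in \cite{P,NR}. When actions are observed, Bayesian learning of equilibrium is studied in \cite{KL}, and \cite{J} gives a rate for myopic players in finite games. The closest earlier result is that of Nyarko \cite{N}, who proves convergence with hierarchies of beliefs under a contraction property and mutual absolute continuity. Bonatti, Cisternas and Toikka \cite{BCT} prove convergence for forward-looking Cournot firms, in symmetric linear Markov equilibria of a Gaussian model with a public price. In \cite{WAO} a platform maintains one public belief over finitely many states. Prescribed gradient algorithms attain mean square error $O(1/n)$, up to logarithms, in strongly monotone games, including some inventory games \cite{JLZ}. Rational agents need not follow such algorithms, and in other models they learn much more slowly \cite{V}. To our knowledge, no rate was known for equilibrium play with general priors under private monitoring.

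Several ingredients are borrowed. The stock-out indicator is used as a gradient estimate in \cite{HR}, and calibrated forecasts are linked to equilibrium in \cite{FV}. Contraction is used to control higher-order beliefs in \cite{WY}. Incentives are bounded by monitoring precision and payoff variance in \cite{SW}. Proposition 4 is an analogue of C\'ea's lemma \cite{C}, and our lower bound adapts the converse for capacity per unit cost \cite{Ve}.

\subsection{Notation}
\noindent
\begin{tabular}{ll}
$\omega,\ \theta_i(\omega)$ & the state, and what player $i$ knows about it at the start (her type).\\
$Y_i=[a_i,b_i]$ & player $i$'s action set, $a_i<b_i$; $Y=\prod_iY_i$ and $D=\max_i(b_i-a_i)$.\\
$G_i(y,\omega),\ v_i(y,\omega)$ & her expected stage payoff, and its derivative in $y_i$.\\
$y^*=y^*(\omega)$ & the Nash equilibrium of the one-stage game in state $\omega$.\\
$y_i^n,\ s_i^n$ & her action and her private signal at stage $n$.\\
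$I_i^n$ & her information vector $(\theta_i,s_i^1,\dots,s_i^{n-1})$.\\
$\mathcal H^n$ & the full history $(\omega,s^1,\dots,s^{n-1})$.\\
$\PP,\ \PP_i$ & a reference prior and player $i$'s prior, with expectations $\E$ and $\E_i$.\\
$\E_i^n$ & the conditional expectation $\E_i[\,\cdot\mid I_i^n]$.\\
$|\cdot|,\ \|\cdot\|_p$ & the maximum norm on $\mathbb R^N$, and the norm of $L^p(\PP)$.\\
$e^n,\ X_t$ & the error $y^n-y^*$, and $\sup_{n\ge t}|e^n|$.
\end{tabular}

\smallskip\noindent
The argument $\omega$ is usually suppressed.

\subsection{One-Stage Game}
The state specifies a joint law for the local demands $d\in[0,\infty)^N$ and the proportion $\alpha_{ij}$ of firm $j$'s unmet demand that moves to firm $i$. It also specifies each firm's price $r_i$, ordering cost $c_i\in(0,r_i)$ and holding cost $h_i>0$, which are part of $\theta_i$. Firm $i$'s total demand and profit are
$$\bar d_i=d_i+\sum_{j\ne i}\alpha_{ij}(d_j-y_j)^+,\qquad r_i\min(y_i,\bar d_i)-h_i(y_i-\bar d_i)^+-c_iy_i .$$
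Divide the profit by $r_i+h_i$, which the firm knows, and put $\kappa_i=(c_i+h_i)/(r_i+h_i)$. Writing $E_d$ and $P_d$ for the demand law in the given state,
$$G_i(y)=E_d\min(y_i,\bar d_i)-\kappa_iy_i,\qquad v_i(y)=P_d(\bar d_i\ge y_i)-\kappa_i .$$
We assume the following in every state, with $0<m\le M$, $\bar\alpha$ and $J$ independent of the state.
\begin{itemize}
\item[(D1)] Given $d_{-i}$, the demand $d_i$ has a density bounded by $M$.
\item[(D2)] $P_d(d_i\in[x,x'],\ d_j\le a_j\text{ for all }j\neq i)\ge m(x'-x)$ whenever $[x,x']\subset Y_i$.
\item[(D3)] $0\le\alpha_{ij}\le\bar\alpha_{ij}$, where the nonnegative matrix $\bar\alpha$ has spectral radius at most one.
\item[(D4)] The order limits do not bind at the Nash equilibrium: $v(y^*)=0$ for some $y^*\in Y$.
\item[(D5)] (Needed only for forward-looking firms.) The vector $d$ has a density $f$ on $\mathbb R^N$. Translating one coordinate by $x$ changes $\sqrt f$ by at most $\sqrt J|x|/2$ in $L^2(\mathbb R^N)$.
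\end{itemize}
Condition (D3) is automatic for two firms. It is also automatic for any known substitution matrix, because the columns sum to at most one. Condition (D5) says that the Fisher information for location is at most $J$.

\subsection{Repeated Games}
The state lies in a standard Borel space and is drawn once. The only assumption on the priors is
$$\Lambda^{-1}\PP\le\PP_i\le\Lambda\PP\qquad\text{for some }\Lambda\ge1 .$$
In particular, types may be correlated with each other and with demand. Stage $n$ runs as follows.
\begin{enumerate}
\item Each firm chooses $y_i^n\in Y_i$ as a measurable function of $I_i^n$.
\item A fresh demand vector is drawn from the law specified by $\omega$.
\item Each firm sees its sales. Equivalently, it sees its leftover stock $s_i^n=(y_i^n-\bar d_i)^+$.
\end{enumerate}
Randomized strategies are covered by including a random seed in $\theta_i$. A strategy profile extends $\PP$ and $\PP_i$ to plays of the game, and the ratio bound is preserved.

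For a discount factor $\delta\in(0,1)$, an \emph{equilibrium} is a profile in which each strategy maximizes $\E_i\sum_n\delta^{n-1}G_i(y^n)$ against the others. No refinement is imposed. For $\delta=0$ (myopic players), it is a profile in which every $y_i^n$ almost surely maximizes $x\mapsto\E_i^nG_i(x,y_{-i}^n)$ over $Y_i$.

\section{General Learning Model}

The proof uses only three properties of this game. From now on, let each $G_i$ be bounded, measurable and differentiable in $y_i$. Let the signal profile $s^n$ be drawn from a kernel $Q(\cdot\mid y^n,\omega)$ on a product of standard Borel spaces. Priors, strategies and equilibria are as above. For $0<m\le M$, put
$$\psi(x)=\min(mx,Mx),\qquad K=M/m .$$
\begin{itemize}
\item[(A1)] \emph{Diagonal dominance.} There is $\rho\in[0,1)$ such that, in every state,
$$v_i(y)-v_i(y')\ge\psi\big(y_i'-y_i-\rho|y'-y|\big)\qquad\text{for all } i \text{ and } y,y'\in Y,$$
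and $v(y^*)=0$ for some $y^*\in Y$.
\item[(A2)] \emph{Unbiased marginal payoffs.} There are measurable functions $Z_i(\theta_i,y_i,s_i)$ with mean $v_i(y,\omega)$ under $Q(\cdot\mid y,\omega)$. For each $p<\infty$, their $L^p$ norms under these laws are at most a constant $B_p$.
\item[(A3)] \emph{Noisy monitoring} (needed only if $\delta>0$). Each $G_i$ is $L$-Lipschitz in $y$. If $y$ and $y'$ differ in one coordinate, then
$$\int\big(\sqrt{dQ(\cdot\mid y,\omega)}-\sqrt{dQ(\cdot\mid y',\omega)}\big)^2\le J|y-y'|^2/4 .$$
\end{itemize}
For smooth payoffs, the inequality in (A1) follows from $m\le-\partial_iv_i\le M$ and $\sum_{j\ne i}|\partial_jv_i|\le\rho|\partial_iv_i|$, a uniform version of the condition of \cite{GM}. The game need not be monotone or have a potential.

Put $\mu=m(1-\rho)$. By (A1), $G_i$ is $\mu$-strongly concave in $y_i$, and
\begin{equation}\label{basic}
|v_i(y)-v_i(y')|\le2M|y-y'| .
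\end{equation}
If $i$ maximizes $|y_i-y_i^*|$, then $v_i(y)$ points toward $y_i^*$ and $|v_i(y)|\ge\mu|y-y^*|$. Hence $y^*$ is the only Nash equilibrium.

The first two propositions, proved in the Appendix, say that the demand game fits this model and that equilibria exist.

\smallskip
\textbf{Proposition 1}: After a fixed change of units, (D1)--(D4) imply (A1) and (A2) with $|Z_i|\le1$, and (D5) implies (A3). If $\sum_j\alpha_{ij}\le A\le1$ for all $i$ and all states, no change of units is needed. In that case $\rho=1-m/M$, and $G_i$ and $v_i$ are $\max(1,M)A$-Lipschitz in $y_{-i}$.

\smallskip
\textbf{Proposition 2}: (a) If $\delta=0$ and (A1) holds, an equilibrium exists and its play is almost surely unique.

(b) Let $\delta>0$ and assume (A3). Suppose that the law of the types is absolutely continuous with respect to the product of its marginals, and that every $Q(\cdot\mid y,\omega)$ is absolutely continuous with respect to one product probability measure. Then an equilibrium exists in randomized strategies. In the demand game, (D5) implies the condition on $Q$.

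\smallskip
\textbf{Example 1}: We take the example of \cite{R} and make one cost private. There are two firms with $r_i=4$, $h_i=0.6$, $\alpha_{12}=\alpha_{21}=1$, $c_1=2$ and $Y_i=[0.4,1]$. Local demands are known to be independent and uniform on $[0,1]$. The variable $\min(\bar d_i,1)$ has
\begin{equation}\label{law}
\text{density }\min(y_j+x,1)\text{ at }x\in[0,1),\quad\text{and mass }(1-y_j)^2/2\text{ at }1 .
\end{equation}
So $v_i(y)=1-\kappa_i-y_i+(1-y_j)^2/2$ when $y_1+y_2\ge1$. Put $\varphi(x)=10/23+(1-x)^2/2$. Let firm 2's type $\Theta$ be uniform on $[0.75,0.85]$, and define $c_2$ by $\kappa_2=1-\Theta+(1-\varphi(\Theta))^2/2$. Then $c_2$ ranges over about $[0.8,1.2]$, and $y^*=(\varphi(\Theta),\Theta)$. Conditions (D1)--(D4) hold with $m=0.4$ and $M=1$.

\section{Convergence to the Nash Equilibrium}

In Propositions 3--5 and Theorem 1 we assume (A1), (A2) and one of the following.
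\begin{itemize}
\item[(i)] $\delta=0$.
\item[(ii)] (A3) holds and $\displaystyle\rho+\frac{\delta L\sqrt J}{(1-\delta)m}<1$.
\item[(iii)] (A3) holds, $\delta\in(0,1)$ is arbitrary, and $G_i$ and $v_i$ are $\varepsilon$-Lipschitz in $y_{-i}$. Here $\varepsilon=\varepsilon(\delta,m,M,\rho,J,D)>0$ is fixed in the proof of Proposition 3.
\end{itemize}
Fix any equilibrium. A \emph{constant} may depend on $N,\Lambda,D,\delta$ and the numbers in (A1)--(A3). It does not otherwise depend on the state space, the priors, the signals or the equilibrium. The three propositions are proved in the Appendix.

Proposition 3 says that a player has two reasons to depart from her myopic best response. One is bounded by a fraction of the future errors. The other is the value of information, and it is summable over time. For $\delta>0$, let
$$w_k=(1-\delta)\delta^{k-1},\qquad R_i^n=\Big(\E_i^n\sum_{k\ge1}w_k|e^{n+k}|^4\Big)^{1/4}.$$
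For $\delta=0$ take $w_1=1$ and $w_k=0$ for $k>1$.

\smallskip
\textbf{Proposition 3}: There are constants $\beta\in[0,1-\rho)$ and $C_0$, and $I_i^n$-measurable variables $\Xi_i^n\ge0$, such that almost surely
\begin{equation}\label{foc}
\begin{aligned}
\E_i^nv_i(y^n)&\ge-m(\beta R_i^n+\Xi_i^n)&&\text{if }y_i^n>a_i,\\
\E_i^nv_i(y^n)&\le m(\beta R_i^n+\Xi_i^n)&&\text{if }y_i^n<b_i .
\end{aligned}
\end{equation}
Moreover, for every stage $s$ and every $I_i^s$-measurable $z_i\in Y_i$,
\begin{equation}\label{voi}
\E_i^s\sum_{n\ge s}(\Xi_i^n)^2\le C_0^2\,\E_i^s(z_i-y_i^*)^2 .
\end{equation}
If $\delta=0$, then $\beta=C_0=0$.

\smallskip
Proposition 4 says that accuracy is never lost. Once the players are able to estimate their own Nash actions, all later play is nearly as accurate as those estimates, whatever they come to believe about each other.

\smallskip
\textbf{Proposition 4}: There are constants $p_1$ and $C_1$ with the following property. If $p\ge p_1$ and each $z_i\in Y_i$ is $I_i^t$-measurable, then
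$$\|X_t\|_p\le C_1\big\||z-y^*|\big\|_p .$$

Proposition 5 says that play produces better estimates. Each player only has to average her own recent actions.

\smallskip
\textbf{Proposition 5}: There is a constant $p_2$ such that for each $p\ge p_2$ there are constants $q\ge4$ and $H$, depending also on $p$, for which $z=t^{-1}\sum_{n=t}^{2t-1}y^n$ satisfies
$$\big\||z-y^*|\big\|_p^q\le H\,t^{-1/2}\,\|X_t\|_p^{q-1}\qquad\text{for all }t\ge1 .$$
If $\delta=0$, then $q$ does not depend on $p$, and $H\le CB_p\sqrt p$ for a constant $C$ independent of $p$.

\smallskip
\textbf{Theorem 1}: Assume (A1), (A2) and one of (i)--(iii). For each $p\in[1,\infty)$ there is a constant $C(p)$ such that every equilibrium satisfies
\begin{equation}\label{main}
\Big\|\sup_{k\ge n}|y^k-y^*|\Big\|_p\le\frac{C(p)}{\sqrt n}\qquad\text{for all }n\ge1 .
\end{equation}
If $\delta=0$ and the $Z_i$ are bounded, there is a constant $c>0$ such that
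\begin{equation}\label{gauss}
\E\exp\Big(c\,n\sup_{k\ge n}|y^k-y^*|^2\Big)\le2\qquad\text{for all }n\ge1 .
\end{equation}

Proof: It suffices to treat $p\ge\max(p_1,p_2)$. The average $z_i$ in Proposition 5 is $I_i^{2t}$-measurable. Proposition 4, applied at stage $2t$, gives
$$\|X_{2t}\|_p^q\le C_1^qH\,t^{-1/2}\|X_t\|_p^{q-1}.$$
Put $x_t=\sqrt t\,\|X_t\|_p$ and $H'=(\sqrt2C_1)^qH$. Then $x_{2t}^q\le H'x_t^{q-1}$ and $x_1\le D$. By induction, $x_t\le\max(D,H')$ whenever $t$ is a power of two. Since $X_t$ is nonincreasing, (\ref{main}) holds with $C(p)=\sqrt2\max(D,H')$.

If $\delta=0$ and the $Z_i$ are bounded, then $C(p)\le C\sqrt p$ for a constant $C$. The $k$th term of the exponential series in (\ref{gauss}) has mean at most $(2cC^2k)^k/k!\le(6cC^2)^k$. So $c=1/(12C^2)$ suffices. \hfill$\blacksquare$

\smallskip
Together with Proposition 1, this gives the result for competing firms.

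\smallskip
\textbf{Corollary 1}: In the demand game under (D1)--(D4), myopic firms satisfy (\ref{main}) and (\ref{gauss}). If (D5) also holds, there are $\delta_0>0$ and a function $A_0(\delta)>0$, independent of the priors, such that every equilibrium satisfies (\ref{main}) in each of these cases:
\begin{enumerate}
\item $\delta<\delta_0$;
\item $\delta\in(0,1)$ is arbitrary, and $\sum_j\alpha_{ij}\le A_0(\delta)$ for all $i$ and all states.
\end{enumerate}

The next corollary gives guarantees along sample paths, against a clairvoyant benchmark, and at a fixed state that may have prior probability zero. Part (c) uses a prior mass condition of the kind found in \cite{GGV}.

\smallskip
\textbf{Corollary 2}: Under the assumptions of Theorem 1 the following hold.

(a) Almost surely $|e^n|=O(n^{-1/2+\eta})$ for every $\eta>0$. Under (\ref{gauss}), $|e^n|=O(\sqrt{\log\log n/n})$ almost surely.

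(b) For each $i$, $\ \E\sum_{n\le T}\big[\max_xG_i(x,y_{-i}^n)-G_i(y^n)\big]=O(\log T)$.

(c) Let $\delta=0$ and let the $Z_i$ be bounded. Fix a state $\omega_0$. Let $\mathcal B$ be a set of states with $\PP(\mathcal B)>0$, all having the same types as $\omega_0$, such that $\mathrm{KL}(Q(\cdot\mid y,\omega_0)\,\|\,Q(\cdot\mid y,\omega))\le\eta^2$ for all $y\in Y$ and $\omega\in\mathcal B$. Then, for a constant $C$, play in state $\omega_0$ satisfies
$$\E_{\omega_0}|y^n-y^*(\omega_0)|^2\le C\Big(\eta^2+\frac1n\log\frac2{\PP(\mathcal B)}\Big).$$

Proof: For (a), apply Markov's inequality and the Borel--Cantelli lemma to $X_t$ along powers of two. For (b), strong concavity and (\ref{basic}) bound the $n$th term by $v_i(y^n)^2/(2\mu)\le2M^2|e^n|^2/\mu$.

For (c), draw $\omega$ from $\PP(\cdot\mid\mathcal B)$, and independently draw $s^1,\dots,s^{n-1}$ from play in state $\omega_0$. Call this law $\tilde\PP$. The types agree, so the actions are the same functions of the signals in all these states. The chain rule gives $\mathrm{KL}(\tilde\PP\|\PP)\le-\log\PP(\mathcal B)+n\eta^2$. The entropy inequality $\tilde\E F\le\mathrm{KL}(\tilde\PP\|\PP)+\log\E\exp F$ and (\ref{gauss}) then give
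$$cn\,\tilde\E|y^n-y^*(\omega)|^2\le n\eta^2+\log(2/\PP(\mathcal B)).$$
By (A2) and Pinsker's inequality, $|v_i(y^*(\omega_0),\omega)|\le\sqrt2\,\eta\sup|Z_i|$ on $\mathcal B$. Hence $|y^*(\omega)-y^*(\omega_0)|\le\sqrt2\,\eta\max_i\sup|Z_i|/\mu$, and (c) follows. \hfill$\blacksquare$

\smallskip
Finally, neither the rate nor the threshold in (ii) can be improved in general. The proof is in the Appendix.

\smallskip
\textbf{Theorem 2}: (a) In Example 1 there is $c>0$ such that every strategy profile, in equilibrium or not, satisfies $\sum_{n\le T}\E|e^n|^2\ge c\log T$ for all $T$. In particular, $\E|e^n|^2$ is never $o(1/n)$.

(b) For every $\rho\in[0,1)$ and $\eta>0$, there is a game satisfying (A1)--(A3), with $\rho+\delta L\sqrt J/((1-\delta)m)<1+\eta$, that has an equilibrium in which $|e^n|$ is a positive constant.

\section{CONCLUSIONS}

Under (D1)--(D4), myopic Bayesian firms learn the Nash policy from their own sales at the best possible rate, without knowing the demand distribution. Under (D5), so do forward-looking firms that are impatient enough or whose goods are weak enough substitutes. The proof never computes a posterior. It shows that a player's recent actions improve her estimate of her Nash action, and that equilibrium play is always nearly as accurate as the players' estimates.

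The results concern equilibrium play, in which each firm knows how its rivals map their information to orders. The constants have not been optimized and depend on $N$. The threshold in (ii) is sharp for the general model, but we do not claim that it is sharp for the demand game. The behavior of patient firms under strong substitution remains open.

\section{Appendix}

We use one elementary inequality. For $x,T\ge0$ and $k>1$,
\begin{equation}\label{elem}
k\,x^{k-1}\psi(x-T)\ge m\,x^k-M\,T^k .
\end{equation}
Indeed, $kx^{k-1}(x-T)\ge x^k-T^k$ by convexity, and $\psi$ is increasing and positively homogeneous. We also use $\psi(x-b)\le\psi(x)-mb$ for $b\ge0$.

Besides Doob's $L^2$ maximal inequality, we use two known results for a filtration $(\mathcal F_n)$.
\begin{itemize}
\item \emph{Garsia's lemma} \cite{G}. If $U_n\ge0$ is adapted, $V\ge0$, and $\E[\sum_{n\ge s}U_n\mid\mathcal F_s]\le\E[V\mid\mathcal F_s]$ for all $s\ge t$, then $\|\sum_{n\ge t}U_n\|_r\le r\|V\|_r$ for $r\ge1$.
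\item \emph{Rio's inequality} \cite{Ri}. If the $U_n$ are martingale differences and $r\ge2$, then $\|\sum_nU_n\|_r^2\le(r-1)\sum_n\|U_n\|_r^2$.
\end{itemize}
The norms of $L^r(\PP)$ and $L^r(\PP_i)$ differ by a factor of at most $\Lambda^{1/r}$.

\subsection{Proof of Proposition 1}
Choose $A>1$ with $\rho:=A(1-m/M)<1$. By (D3), $\gamma=\sum_{k\ge0}(\bar\alpha/A)^k\mathbf 1$ is finite and positive, and $\bar\alpha\gamma\le A\gamma$. If the row sums of $\alpha$ are at most one, take $\gamma=\mathbf1$ and $A=1$ instead.

Fix a state, a firm $i$ and $y,y'\in Y$. Put $\Delta=y'-y$ and $|\Delta|_\gamma=\max_j|\Delta_j|/\gamma_j$. Let $F$ be the distribution function of $d_i$ given $d_{-i}$, and let $u(y)=y_i-\sum_{j\ne i}\alpha_{ij}(d_j-y_j)^+$. Then
$$v_i(y)-v_i(y')=E_d\big[F(u(y'))-F(u(y))\big]=E_d\big[\phi\cdot(u(y')-u(y))\big],$$
where $\phi\in[0,M]$ is the difference quotient of $F$. We set $\phi=M$ when $u(y')=u(y)$.

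Let $\mathcal E=\{d_j\le a_j\text{ for all }j\ne i\}$. On $\mathcal E$ we have $u(y)=y_i$ and $u(y')=y_i'$. So (D2) gives $E_d[\phi\mathbf 1_{\mathcal E}]\ge m$ if $\Delta_i\ne0$. The same holds if $\Delta_i=0$, because (D1) and (D2) give $MP_d(\mathcal E)\ge m$. Off $\mathcal E$ we have $u(y')-u(y)\ge\Delta_i-A\gamma_i|\Delta|_\gamma$. With $\bar\phi=E_d\phi\in[m,M]$,
$$v_i(y)-v_i(y')\ge\bar\phi\Delta_i-(\bar\phi-m)A\gamma_i|\Delta|_\gamma\ge\gamma_i\bar\phi\,\big(\Delta_i/\gamma_i-\rho|\Delta|_\gamma\big).$$
Use $y_i/\gamma_i$ as the action and $G_i/\gamma_i$ as the payoff. The marginal payoff is still $v_i$, and (A1) holds with slopes $m\min_i\gamma_i$ and $M\max_i\gamma_i$.

For (A2), take $Z_i=\mathbf1\{s_i=0\}-\kappa_i$. For (A3), note that in each state the vector of leftovers is a function of $d-y$. Changing $y_i$ translates $d-y$, and applying a function cannot increase Hellinger distance, so (D5) applies. Finally, changing $y_{-i}$ by $\Delta$ changes $\bar d_i$ by at most $|\Delta|\sum_j\alpha_{ij}$. Together with (D1) and $|v_i|\le1$, this gives the Lipschitz bounds. \hfill$\blacksquare$

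\subsection{Proof of Proposition 2}
(a) Suppose that the decision rules before stage $n$ are fixed. They determine the law of $(\omega,I_1^n,\dots,I_N^n)$. By strong concavity, each profile of stage-$n$ rules has an almost surely unique, measurable best response.

Take two profiles $y,y'$ at essential supremum distance $\Delta$, and let $x,x'$ be player $i$'s responses. On the event $\{x'-x>\rho\Delta\}$, (A1) gives $\E_i^nv_i(x,y_{-i})>\E_i^nv_i(x',y_{-i}')$. On the same event $x<b_i$ and $x'>a_i$, so optimality gives $\E_i^nv_i(x,y_{-i})\le0\le\E_i^nv_i(x',y'_{-i})$. The event is therefore null. By symmetry, best response is a $\rho$-contraction, and it has a unique fixed point. Induction on $n$ proves (a).

(b) We adapt the method of \cite{MW,B}. Let $\nu=\bigotimes_i\nu_i$ dominate $Q$, with density $f(s\mid y,\omega)$. Let $\tau_i$ be the product of the law of $\theta_i$ and countably many copies of $\nu_i$. A randomized strategy corresponds to a kernel $\pi_i$ from $(\theta_i,s_i^1,s_i^2,\dots)$ to the compact space $Y_i^{\mathbb N}$, under which the law of the first $n$ actions depends only on $I_i^n$. Conversely, successive disintegration turns such a kernel into a strategy.

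Identify kernels that agree $\tau_i$-almost everywhere. Give them the weak topology generated by $\pi_i\mapsto\iint g\,\phi\,d\pi_i\,d\tau_i$, for $g\in L^1(\tau_i)$ and $\phi\in C(Y_i^{\mathbb N})$. The set of all kernels is compact and convex \cite{B}. The information constraint says that, when $\phi$ depends on the first $n$ actions, the integral is unchanged if $g$ is replaced by its conditional expectation given $I_i^n$. These constraints are closed and linear, so the strategy set is compact and convex.

Player $i$'s expected payoff at stage $n$ is the integral of $G_i(y^n,\omega)\prod_{k<n}f(s^k\mid y^k,\omega)$ against the kernels, the copies of $\nu$ and $\PP_i$. It is affine in each kernel. To prove joint continuity, replace $f(\cdot\mid y,\omega)$ by $\sum_l\chi_l(y)f(\cdot\mid y_{(l)},\omega)$, where $(\chi_l)$ is a finite continuous partition of unity and $y_{(l)}$ lies in the support of $\chi_l$. By (A3), the resulting change in the payoff tends to zero with the mesh, uniformly over strategies.

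Now integrate out $\omega$ given the types, and multiply by the density of the types. The integrand becomes an element of $L^1(\bigotimes_j\tau_j;C(Y^n))$. Finite sums of products $\prod_jg_j\phi_j$ are dense in that space, and each product has a jointly continuous integral. So the stage payoffs and their discounted sums are continuous. By Glicksberg's theorem \cite{Gl}, a game with compact convex strategy sets in locally convex spaces, and with continuous payoffs that are affine in each player's own strategy, has an equilibrium.

In the demand game, let $\nu_i$ mix an atom at $0$ with the uniform law on $[0,b_i]$. If $S$ is the set of firms with positive leftovers, none of them turns a customer away. Their leftovers thus equal $-d_S$ plus a function of $d_{S^c}$. Since $d$ has a density, $Q$ is absolutely continuous with respect to $\nu$. \hfill$\blacksquare$

\subsection{Proof of Proposition 3}
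In case (i), (\ref{foc}) with $\beta=\Xi_i^n=0$ is the first-order condition. Let $\delta>0$, and fix $i$ and $n$.

\emph{A local deviation.} Let $h$ be $I_i^n$-measurable with $y_i^n+h\in Y_i$, and let $0<\eta\le1$. Player $i$ plays $y_i^n+\eta h$ at stage $n$, and keeps all her other decision rules as functions of her type and signals. This leaves unchanged the bounded function of $\mathcal H^{n+1}$ given by
$$V=\E\Big[\sum_{k\ge1}\delta^k\big(G_i(y^{n+k})-G_i(y^*)\big)\Bigm|\mathcal H^{n+1}\Big],$$
which the strategies and $Q$ define at every history. Let $Q_\eta$ be the law of $s^n$ given $\mathcal H^n$ under the deviation. The equilibrium condition gives
$$\E_i\Big[G_i(y_i^n+\eta h,y_{-i}^n)-G_i(y^n)+\int V\,d(Q_\eta-Q_0)\Big]\le0 .$$
For densities we have $f_\eta-f_0=2\sqrt{f_0}(\sqrt{f_\eta}-\sqrt{f_0})+(\sqrt{f_\eta}-\sqrt{f_0})^2$. By (A3) and the Cauchy--Schwarz inequality,
$$\Big|\int V\,d(Q_\eta-Q_0)\Big|\le\eta|h|\sqrt J\,\big(\E[V^2\mid\mathcal H^n]\big)^{1/2}+O(\eta^2).$$
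Divide by $\eta$, let $\eta\to0$, and apply Jensen's inequality. With $c_*=\delta\sqrt J/(1-\delta)$, we obtain
$$\E_i[h\,v_i(y^n)]\le\E_i[|h|\,W],\qquad W=c_*\Big(\E_i^n\sum_{k\ge1}w_k\big(G_i(y^{n+k})-G_i(y^*)\big)^2\Big)^{1/2}.$$
Take $h$ equal to $a_i-y_i^n$, or to $b_i-y_i^n$, on an arbitrary $I_i^n$-measurable event, and equal to zero elsewhere. This gives
\begin{equation}\label{local}
\E_i^nv_i(y^n)\ge-W\ \text{ if }y_i^n>a_i,\qquad\E_i^nv_i(y^n)\le W\ \text{ if }y_i^n<b_i .
\end{equation}
In case (ii), $W\le c_*LR_i^n$. The proposition then holds with $\beta=c_*L/m$ and $\Xi_i^n=C_0=0$.

\emph{A permanent deviation.} Consider case (iii), and put $\ell(x)=G_i(y^*)-G_i(x,y_{-i}^*)$. This function is $\mu$-strongly convex, its derivative is $2M$-Lipschitz, and $0\le\ell(x)\le M(x-y_i^*)^2$. Hence $|G_i(y)-G_i(y^*)|\le\varepsilon|y-y^*|+M|y-y^*|^2$, and
\begin{equation}\label{Wb}
W\le c_*\varepsilon R_i^n+c_*M(R_i^n)^2 .
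\end{equation}
This bound is useful when errors are small. For large errors we need another one.

Let $x^n$ minimize $\E_i^n\ell(x)$ over $Y_i$, and let $\Phi^n$ be the minimum. Since $\ell'(a_i)\le0\le\ell'(b_i)$ in every state, $\E_i^n\ell'(x^n)=0$. The sequence $\Phi^n$ is a nonnegative supermartingale for player $i$. Define
$$\Psi^n=\sum_{k\ge1}\delta^k\,\E_i^n(\Phi^n-\Phi^{n+k})\ge0 .$$
On any $I_i^n$-measurable event, player $i$ can play $x^n$ at every stage from $n$ on. Whatever the others do, the payoff of an action $x$ is within $\varepsilon D$ of $G_i(y^*)-\ell(x)$. The equilibrium condition therefore gives
$$\sum_{k\ge0}\delta^k\,\E_i^n\ell(y_i^{n+k})\le\frac{\Phi^n+2\varepsilon D}{1-\delta}.$$
The left side is at least $\Phi^n+\frac\mu2(y_i^n-x^n)^2+\sum_{k\ge1}\delta^k\E_i^n\Phi^{n+k}$. So $\frac\mu2(y_i^n-x^n)^2\le\Psi^n+2\varepsilon D/(1-\delta)$. It follows that
\begin{equation}\label{global}
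|\E_i^nv_i(y^n)|\le\varepsilon D+2M|y_i^n-x^n|\le m\,\Xi_i^n+b(\varepsilon),
\end{equation}
where
$$\Xi_i^n=2K\sqrt{2\Psi^n/\mu},\qquad b(\varepsilon)=\varepsilon D+4M\sqrt{\frac{\varepsilon D}{(1-\delta)\mu}} .$$
A minimum of two nonnegative numbers is at most their geometric mean. So the smaller of the bounds in (\ref{Wb}) and (\ref{global}) is at most
$$m\,\Xi_i^n+\Big(c_*\varepsilon+\sqrt{c_*M\,b(\varepsilon)}\Big)R_i^n .$$
Fix $\varepsilon>0$ so small that the coefficient of $R_i^n$ is at most $m(1-\rho)/2$. In view of (\ref{local}), this proves (\ref{foc}) with $\beta=(1-\rho)/2$. Finally, by telescoping,
$$\E_i^s\sum_{n\ge s}\Psi^n\le\sum_{k\ge1}k\delta^k\,\Phi^s\le\frac{M}{(1-\delta)^2}\,\E_i^s(z_i-y_i^*)^2,$$
which proves (\ref{voi}). \hfill$\blacksquare$

\subsection{Proof of Proposition 4}
Let $p\ge8$ and $k=p/2$. Put $u=|z-y^*|$ and $T=u+\rho X_t$. For $n\ge t$, put $\Delta_i^n=|y_i^n-z_i|$, which is $I_i^n$-measurable.

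Suppose that $y_i^n>z_i$. Then $y_i^n>a_i$ and $e_i^n\ge\Delta_i^n-u$. Applying (A1) to $y^*$ and $y^n$ gives $-v_i(y^n)\ge\psi(\Delta_i^n-T)$. If instead $y_i^n<z_i$, then $y_i^n<b_i$ and $v_i(y^n)\ge\psi(\Delta_i^n-T)$. In both cases (\ref{foc}) yields
$$\E_i^n\psi(x-T)\le0,\qquad\text{where }x=\Delta_i^n-\beta R_i^n-\Xi_i^n .$$
If $x>0$, then (\ref{elem}) gives $x^k\le K\,\E_i^nT^k$. Bound $R_i^n$ by Jensen's inequality, and bound $\Xi_i^n$ by (\ref{voi}) with $s=n$. In all cases we obtain
\begin{equation}\label{point}
\Delta_i^n\le\beta(\E_i^nX_t^k)^{1/k}+C_0(\E_i^nu^k)^{1/k}+(K\,\E_i^nT^k)^{1/k}.
\end{equation}
For any bounded $U\ge0$, Doob's inequality under $\PP_i$ gives $\E\sup_n(\E_i^nU^k)^2\le4\Lambda^2\E U^p$. Therefore
$$\Big\|\max_i\sup_n(\E_i^nU^k)^{1/k}\Big\|_p\le(4N\Lambda^2)^{1/p}\|U\|_p .$$
Put $g=(4N\Lambda^2K^2)^{1/p}$. Since $X_t\le u+\max_i\sup_{n\ge t}\Delta_i^n$, (\ref{point}) gives
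$$\|X_t\|_p\le\|u\|_p+g(1+C_0)\|u\|_p+g(\rho+\beta)\|X_t\|_p .$$
The factor $g$ tends to one as $p\to\infty$, which is the reason for working with high moments. Put $\lambda=(1+\rho+\beta)/2<1$. Choose $p_1\ge8$ so that $g\le2$ and $g(\rho+\beta)\le\lambda$ for all $p\ge p_1$. Since $X_t\le D$, the last term can be absorbed. The claim follows with $C_1=(3+2C_0)/(1-\lambda)$. \hfill$\blacksquare$

\subsection{Proof of Proposition 5}
Keep $\lambda=(1+\rho+\beta)/2$. Let $q\ge4$ be the smallest even integer such that
\begin{equation}\label{q}
NK\lambda^{q-1}(1+\beta\Lambda p)\le1/2 .
\end{equation}
Then $q=O(\log p)$, so $r:=p/q\ge2$ for all $p$ beyond some constant $p_2$. If $\delta=0$, then $\beta=0$ and $q$ does not depend on $p$. Below, sums over $n$ run from $t$ to $2t-1$. Put
$$\sigma=\|X_t\|_p,\qquad S=\sum_n|e^n|^q .$$

\emph{Step 1: a pathwise inequality.} Let $Z_i^n=Z_i(\theta_i,y_i^n,s_i^n)$, and define
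$$\zeta_i^n=Z_i^n-v_i(y^n),\qquad\xi_i^n=Z_i^n-\E_i^nZ_i^n .$$
The $\zeta_i^n$ are martingale differences for the full history under $\PP$. The $\xi_i^n$ are martingale differences for player $i$'s information under $\PP_i$. Both have $L^p$ norm at most $2B_p$ under either measure. By (A2),
$$\zeta_i^n-\xi_i^n=\E_i^nv_i(y^n)-v_i(y^n).$$
Write $e=e_i^n$. Since $q-1$ is odd, (A1) gives $-e^{q-1}v_i(y^n)\ge|e|^{q-1}\psi(|e|-\rho|e^n|)$. Also, $e>0$ implies $y_i^n>a_i$, and $e<0$ implies $y_i^n<b_i$. So (\ref{foc}) gives $e^{q-1}\E_i^nv_i(y^n)\ge-m|e|^{q-1}(\beta R_i^n+\Xi_i^n)$. Adding the two inequalities,
$$e^{q-1}(\zeta_i^n-\xi_i^n)\ge|e|^{q-1}\,\psi\big(|e|-\rho|e^n|-\beta R_i^n-\Xi_i^n\big).$$
By (\ref{elem}),
$$|e|^q\le K\big(\rho|e^n|+\beta R_i^n+\Xi_i^n\big)^q+\frac qm\,e^{q-1}(\zeta_i^n-\xi_i^n).$$
The weights $\rho$, $\beta$ and $1-\lambda$ add up to $\lambda$. Apply Jensen's inequality with these weights, and sum over $i$ and $n$:
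\begin{equation}\label{path}
S\le K\lambda^{q-1}\sum_i\Big(\rho S+\beta\sum_n(R_i^n)^q+(1-\lambda)^{1-q}\sum_n(\Xi_i^n)^q\Big)+\frac qm\sum_i\Gamma_i,
\end{equation}
where $\Gamma_i=\sum_n(e_i^n)^{q-1}(\zeta_i^n-\xi_i^n)$.

\emph{Step 2: the forward-looking terms.} Let $U^n=\sum_{k\ge1}w_k|e^{n+k}|^q$. Then $(R_i^n)^q\le\E_i^nU^n$. Shifting the window by $k$ adds at most $k$ new stages, so $\sum_nU^n\le S+X_t^q/(1-\delta)$. Garsia's lemma under $\PP_i$ gives
$$\Big\|\sum_n(R_i^n)^q\Big\|_r\le\Lambda r\Big(\|S\|_r+\frac{\sigma^q}{1-\delta}\Big).$$
For $s\ge t$, take $z_i=y_i^s$ in (\ref{voi}). Its right side is then at most $C_0^2\,\E_i^sX_t^2$, and Garsia's lemma gives
$$\Big\|\sum_n(\Xi_i^n)^q\Big\|_r\le\Big\|\sum_n(\Xi_i^n)^2\Big\|_{p/2}^{q/2}\le(\Lambda pC_0^2)^{q/2}\sigma^q .$$
Take $L^r$ norms in (\ref{path}). By (\ref{q}), the coefficient of $\|S\|_r$ on the right is at most $1/2$. Hence
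\begin{equation}\label{S}
\|S\|_r\le H_0\,\sigma^q+\frac{2q}m\sum_i\|\Gamma_i\|_r,
\end{equation}
where $H_0$ is a constant depending on $p$, and $H_0=0$ if $\delta=0$.

\emph{Step 3: the noise terms.} The error $e_i^n$ is $\mathcal H^n$-measurable. The inequalities of Rio and H\"older give
$$\Big\|\sum_n(e_i^n)^{q-1}\zeta_i^n\Big\|_r\le2B_p\sqrt{pt}\,\sigma^{q-1}.$$
The sum with $\xi_i^n$ need not be a martingale, because player $i$ does not know $e_i^n$. However, she knows it up to a single unknown number. Indeed, $e_i^n=e_i^t+(y_i^n-y_i^t)$, and the second term is $I_i^n$-measurable and at most $2X_t$ in absolute value. Thus
$$\sum_n(e_i^n)^{q-1}\xi_i^n=\sum_{k=0}^{q-1}\binom{q-1}k(e_i^t)^{q-1-k}\,\mathcal M_k,\qquad\mathcal M_k=\sum_n(y_i^n-y_i^t)^k\,\xi_i^n .$$
Each $\mathcal M_k$ is a sum of martingale differences under $\PP_i$.

Let $\sigma_i\le\Lambda^{1/p}\sigma$ be the norm of $X_t$ in $L^p(\PP_i)$. Since $p/(k+1)\ge2$, the inequalities of Rio and H\"older bound the norm of $\mathcal M_k$ in $L^{p/(k+1)}(\PP_i)$ by $2B_p\sqrt{pt}\,(2\sigma_i)^k$. Apply H\"older's inequality again, with $(q-1-k)/p+(k+1)/p=1/r$, and sum over $k$. The whole sum has norm at most $2B_p\sqrt{pt}\,(3\sigma_i)^{q-1}$ in $L^r(\PP_i)$. Returning to $\PP$,
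$$\|\Gamma_i\|_r\le4\Lambda\,3^{q-1}B_p\sqrt{pt}\,\sigma^{q-1}.$$
Since $\sigma\le D$, (\ref{S}) now gives $\|S\|_r\le H\sqrt t\,\sigma^{q-1}$, where
$$H=H_0D+8N\Lambda\,q\,3^{q-1}B_p\sqrt p/m .$$
By convexity, $|z-y^*|^q\le S/t$. Taking $L^r$ norms completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem 2}
(a) The idea is that firm 2 can send new information only through its orders, and accurate play leaves little room to do so. Allow random seeds that are independent of $\Theta$, and put $\Sigma_T=\sum_{n\le T}\E|e^n|^2$.

Project $y_1^n$ onto the interval $\varphi([0.75,0.85])$ and apply $\varphi^{-1}$. This gives an $I_1^n$-measurable estimate $\hat\Theta^n\in[0.75,0.85]$. Since $|\varphi'|\ge0.15$ on that interval,
$$|\hat\Theta^n-\Theta|\le7|e^n|,\qquad|\hat\Theta^n-y_2^n|\le8|e^n| .$$
Let $F_y$ be the law (\ref{law}) with $y_j=y$. For $y\in[0.4,1]$ and $x\in[0.75,0.85]$, treating the density and the atom separately gives
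$$\mathrm{KL}(F_y\|F_x)\le\chi^2(F_y\|F_x)\le\Big(\frac1{0.75}+\frac{0.425^2}{0.15^2/2}\Big)(y-x)^2\le18(y-x)^2 .$$
The signal $s_1^n$ is a function of $y_1^n$ and $\min(\bar d_1,1)$. Mutual information is at most the mean divergence from any reference law that is measurable with respect to the conditioning variable. Hence, writing $\mathcal I$ for mutual information,
$$\mathcal I(\Theta;s_1^n\mid I_1^n)\le\mathcal I(\mathcal H^n;s_1^n\mid I_1^n)\le\E\,\mathrm{KL}\big(F_{y_2^n}\|F_{\hat\Theta^n}\big)\le1152\,\E|e^n|^2 .$$
The chain rule gives $\mathcal I(\Theta;I_1^{T+1})\le1152\,\Sigma_T$. The differential entropy of $\Theta$ is $\log0.1$, and the Gaussian law maximizes entropy for a given second moment. So, for an absolute constant $c'>0$,
$$\Sigma_{T+1}-\Sigma_T\ge\tfrac1{49}\,\E(\hat\Theta^{T+1}-\Theta)^2\ge c'\exp(-2304\,\Sigma_T).$$
By convexity, $\exp(2304\,\Sigma_T)$ grows by at least $2304\,c'$ at each stage. Therefore $\Sigma_T\ge\log(1+2304\,c'T)/2304$, which proves (a).

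(b) Take two players and a single state. Let $0<\delta<1/2$, $a=\delta^2$, $Y_i=[-a,a]$, and
$$G_i(y)=y_j+\rho\,y_iy_j-y_i^2/2 .$$
Both players see the same signal $s\in\{-1,1\}$, with mean $(1-\rho)(y_1+y_2)/\delta$. Then (A1) holds with $m=M=1$ and $y^*=0$. Condition (A2) holds with $Z_i=\rho\delta s/(1-\rho)-(1+\rho)y_i$. Condition (A3) holds with $L=1+3\delta^2$ and $J=(1-\rho)^2/(\delta^2(1-4\delta^2))$, which bounds the Fisher information of $s$. Thus $\rho+\delta L\sqrt J/(1-\delta)\to1$ as $\delta\to0$.

Let $\pi^n=s^1\cdots s^{n-1}$, with $\pi^1=1$, and suppose that player $j$ plays $a\pi^n$ at stage $n$. For any strategy of player $i$,
$$\delta\,\E[\pi^{n+1}\mid\mathcal H^n]=(1-\rho)(\pi^ny_i^n+a).$$
Her discounted payoff therefore equals a constant plus
$$\sum_n\delta^{n-1}\,\E\big[a\pi^ny_i^n-(y_i^n)^2/2\big].$$
This is maximized by $y_i^n=a\pi^n$. So it is an equilibrium for both players to follow this rule, and $|e^n|=a$ at every stage. \hfill$\blacksquare$

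\end{document}
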